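# Robust Covariate Shift Prediction with Unknown Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Under covariate shift, a robust classifier minimizes its testing loss against every labeling that agrees with the training feature statistics. Liu and Ziebart (2017) bound its excess loss by $O(1/m)$ with $m$ examples, assuming exact density ratios. We remove that assumption. Our learner trains an arbitrary online train-versus-test classifier on a subsample that depends on the labels. If this classifier has average regret $\varepsilon$, then for fixed regularization the testing loss exceeds the optimal worst case loss by $O(1/m+\varepsilon^2)$ whenever $P_{\rm train}/P_{\rm test}$ is bounded. Regret of order $\sqrt m$ therefore preserves the $1/m$ rate, even with infinite importance weights and no model of the labels. Completely arbitrary shifts add a term linear in $\varepsilon$ that does not depend on the regularization. For the 0-1 loss, the first bound is minimax optimal and the second is optimal up to a logarithm in one term. Estimating the ratio without the labels can slow the rate from $1/m$ to $1/\sqrt m$.

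## 1 Introduction

Most guarantees in machine learning treat training and testing examples as *independent and identically distributed*. **Covariate shift** keeps part of this assumption: the two input distributions may differ, but they share a conditional label distribution.

The usual remedy reweights the training examples by $P_{\rm test}(x)/P_{\rm train}(x)$ (Shimodaira, 2000). Its guarantees deteriorate with the moments of this ratio (Cortes et al., 2010), and they fail when testing inputs fall outside the training support.

Robust prediction instead plays a game against an adversary who must respect the training statistics (Liu and Ziebart, 2014). Liu and Ziebart (2017) extend the game to general losses and feature views. Their Theorem 4 states that, with $n$ features, $m$ examples and an $M$-strongly convex objective,

$$\mathrm{WCLoss}(\hat\theta)\le \mathrm{WCLoss}(\theta^*)+\frac{n\log(2n/\delta)}{4Mm}\tag{1}$$

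with probability $1-\delta$. The right side then also bounds the testing loss of the learned predictor. The theorem requires exact density ratios, although in practice these come from logistic regression. The ratio appears inside the predictor, so its error affects every prediction.

We strengthen this result in three ways.

- We bound the testing loss by $\mathrm{WCLoss}(\theta^*)+O(1/m)$ when the ratio is learned, for general losses and infinite density models (Theorem 1). Inexact inner games and unknown view weights are also covered.
- For logloss, we extend (1) itself to any estimated ratio, with no overlap condition (Theorem 2).
- We prove lower bounds that match Theorem 1 and separate it from methods that estimate the ratio first (Theorem 3). They also show that, for the 0-1 loss, the left side of (1) cannot converge at rate $1/m$ when the ratio is unknown. This is why Theorem 1 concerns the testing loss.

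## 2 Background

### 2.1 Covariate Shift

We observe labeled examples $(X_t,Y_t)\sim P_{\rm train}$ and unlabeled inputs $X_t'\sim P_{\rm test}$ for $t=1,\dots,m$, all independent. There are $K\ge2$ labels, and the shared conditional $P(y|x)$ is arbitrary. Let

$$\mu=\frac{P_{\rm train}+P_{\rm test}}2,\qquad \pi(x)=\frac{dP_{\rm test}}{d(P_{\rm train}+P_{\rm test})}(x).$$

The function $\pi$ encodes the density ratio and exists for every shift. For integrable $f(x,y)$,

$$\mathbb E_{\rm test}f=2\,\mathbb E_\mu[\pi f],\qquad \mathbb E_{\rm train}f=2\,\mathbb E_\mu[(1-\pi)f].\tag{2}$$

### 2.2 Debiasing With Estimated Weights

A standard estimate of $\pi$ is a classifier that separates training inputs from testing inputs (Bickel et al., 2009). Adil and Błasiok (2025) analyze it for mean estimation with unrestricted labels, under tail conditions on the weights. Doubly robust bounds involve the product of the ratio error and the error of a label model (Lee and Ma, 2025; see also Foster and Syrgkanis, 2023). Yamamoto and Wainwright (2026) allow arbitrary shifts in least squares, with a bound that depends on approximating the regression function. We need neither a label model nor a tail condition.

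The idea of letting labels influence the ratio is not new. Zhang et al. (2020) learn importance weights and a predictor jointly, with a Rademacher complexity bound. Wang et al. (2023) train the ratio of a robust classifier end to end and evaluate it empirically. Our contribution is a different update, with an optimal rate and a proof that using the labels in this way is necessary.

### 2.3 Robust Prediction With General Losses

Let $\ell(q,y)$ be the loss of predicting the label distribution $q$. It is either the logloss $-\log q_y$ or the expected cost under a nonnegative cost matrix. Functions of $y$ are extended linearly to distributions $p$, and $H(p)=\min_q\ell(q,p)$. The testing loss of a predictor is $R(q)=\mathbb E_{\rm test}\,\ell(q(X),Y)$.

Each view $v$ has features $\phi_v$ and a generalization distribution $P_{{\rm gen}_v}$. We collect the reweighted features as

$$\psi(x,y)=\Big(\tfrac{P_{{\rm gen}_v}(x)}{P_{\rm train}(x)}\,\phi_v(x_v,y)\Big)_v\in\mathbb R^n .$$

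The learner is given $\psi$, except in §3.5. For the robust bias-aware classifier, $\psi=\phi$ involves no densities. By the minimax theorem and a change of measure, the population Lagrangian of Liu and Ziebart (2017) is

$$F(\theta)=\sup_{p(\cdot)}\Big\{\mathbb E_{\rm test}H(p(X))+\theta\cdot\mathbb E_{\rm train}\big[\psi(X,p(X))-\psi(X,Y)\big]\Big\}+\Omega(\theta).\tag{3}$$

We read WCLoss in (1) as $F$, and write $\theta^*$ for its minimizer.

The penalty $\Omega$ is differentiable, $M$-strongly convex in a norm $\|\cdot\|$, and minimized at $\Omega(0)=0$. We assume $\|\psi(x,y)-\psi(x,y')\|_*\le\kappa$ in the dual norm, and set

$$a=\kappa^2/M,\qquad L=\log(2/\delta).$$

The setting of (1) is $\Omega=\frac M2\|\theta\|_2^2$ with features in $[0,1]^n$, so that $a\le n/M$. Placing the strong convexity in the penalty loses nothing there, since $F-\Omega$ is Lipschitz. Below, $C$ and $c$ are positive absolute constants.

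With exact ratios, dimension-free rates of order $aL/m$ follow from known results on strongly convex learning (Sridharan et al., 2008; Harvey et al., 2019). Double weighting (Segovia-Martín et al., 2023) generalizes the robust classifier, and has risk bounds of order $m^{-1/2}$ for weights computed from the true densities.

## 3 Adversarial Prediction With a Learned Shift

### 3.1 Density Estimation as Forecasting

A *forecaster* reads pairs $(x_i,d_i)$, where $d_i=1$ means testing and $d_i=0$ means training. Before each pair it outputs a function $\rho_i:\mathcal X\to[0,1]$. Write $\rho(1|x)=\rho(x)$ and $\rho(0|x)=1-\rho(x)$.

**Definition 1.** A forecaster has **error** $\varepsilon=r/m+\gamma$, where $r\ge0$, if some function $\pi_0:\mathcal X\to[0,1]$ satisfies two conditions. First, on every sequence of at most $m$ pairs,

$$\prod_i\rho_i(d_i|x_i)\ge e^{-r}\prod_i\pi_0(d_i|x_i).$$

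Second, with the convention $0/0=1$,

$$\mathbb E_\mu\max\Big\{\frac{\pi}{\pi_0},\frac{1-\pi}{1-\pi_0}\Big\}\le1+\gamma .$$

Thus $r$ is a logloss regret bound and $\gamma$ is an approximation error. If the forecaster competes with a class containing $\pi$, then $\gamma=0$. The learner need not know $\pi_0$, $r$ or $\gamma$.

### 3.2 Classification Losses and the Log Loss

Fix $x$, $\theta$ and a forecast $\rho\in[0,1]$, and put $s_y=\theta\cdot\psi(x,y)$. The inner game at $\rho$ is

$$\min_q\max_p\ \rho\,\ell(q,p)+(1-\rho)\,p\cdot s .$$

At $\rho=\pi(x)$, this is a rescaling of the inner game of Liu and Ziebart. For a cost matrix it is a linear program. For logloss its solution is $q_y=p_y\propto e^{(1-\rho)s_y/\rho}$, taken to be uniform on the maximizers of $s$ when $\rho=0$.

We choose strategies $(q,p)$ and a *residual* $z\in\mathbb R^K$, measurably, in one of two modes. Write $\xi_y=p\cdot s-s_y$.

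**Mode A (arbitrary shift).** Set $\Gamma=1$ and $z_y=\ell(q,y)-H(p)+\xi_y$.

- For costs in $[0,\Lambda]$, take any $(q,p)$ with duality gap at most $\iota$.
- For logloss, take the solution $p$ above and $q_y=(mp_y+1/K)/(m+1)$. Set $\Lambda=\log(K(m+1))$ and $\iota=1/m$.

**Mode B ($\pi\ge1/\Gamma$ for a known $\Gamma$).** Set $\Lambda=\iota=0$, and take an equilibrium $(q,p)$ of the game at $\max\{\rho,1/\Gamma\}$. Let $z_y=\xi_y/\rho$ if $\rho\ge1/\Gamma$, and $z_y=\Gamma\max\{\xi_y,0\}$ otherwise.

The condition in Mode B says that $P_{\rm train}\le(\Gamma-1)P_{\rm test}$. It permits unbounded importance weights and testing inputs outside the training support.

**Lemma 1.** *In both modes, $|z_y|\le\Lambda+\Gamma\kappa\|\theta\|$ and*

$$\pi(x)\,[\ell(q,y)-H(p)]-(1-\pi(x))\,\xi_y\le(\pi(x)-\rho)\,z_y+\iota\quad\text{for all }y.\tag{4}$$

An incorrect forecast therefore hurts only through the correlation of $\pi-\rho$ with $z$. Requiring this correlation to be small is a one-sided multiaccuracy condition, of the kind used for covariate shift by Kim et al. (2022). We enforce it by changing how often the forecaster sees each training example.

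### 3.3 The Label-Tilted Classifier

**Definition 2.** The **label-tilted robust classifier** starts from $\theta_1=0$ and $b_0=a$. Let $\alpha_t=t+2$ and $\eta_t=4/(t+3)$. For $t=1,\dots,m$:

1. Obtain $b_t$ by doubling $b_{t-1}$ as few times as needed to have $b_t\ge4\alpha_t(\Lambda+\Gamma\kappa\|\theta_t\|)$. Restart the forecaster if $b_t>b_{t-1}$. Let $\rho_t$ be its current forecast.
2. Let $q_t(x)$, $p_t(x)$ and $z_t(x,y)$ be given by §3.2 at $(x,\theta_t,\rho_t(x))$. Put $G_t(x,y)=\psi(x,p_t(x))-\psi(x,y)$.
3. Update the parameters by
$$\nabla\Omega(\theta_{t+1})=(1-\eta_t)\nabla\Omega(\theta_t)-\eta_tG_t(X_t,Y_t).$$
4. Give the forecaster at most one pair: $(X_t',1)$ with probability $1/4$, or $(X_t,0)$ with probability
$$\lambda_t(X_t,Y_t)=\frac14-\frac{\alpha_t\,z_t(X_t,Y_t)}{b_t}\in\Big[0,\frac12\Big].$$

Let $\tau\le m$ maximize $\alpha_t\|\theta_t\|$, and let $\omega_t\propto\alpha_t(1+\mathbf 1\{t<\tau\})$ sum to one. The outputs are $\hat q=\sum_t\omega_tq_t$ and $\hat\theta=\sum_t\omega_t\theta_t$.

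Each training round solves one inner game, takes one gradient step, and makes at most one forecaster update.

### 3.4 Bounding the Test Loss

**Theorem 1.** *Suppose the forecaster has error $\varepsilon$. In either mode, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$R(\hat q)\le F(\theta^*)+C\,\frac{\Gamma^2\kappa^2}{M}\Big(\frac Lm+\varepsilon^2\Big)+C\Lambda\Big(\frac Lm+\varepsilon\Big)+2\iota.\tag{5}$$

*On the same event, the penalized loss $\sum_t\omega_t[R(q_t)+\Omega(\theta_t)]$ is at most the right side of (5) plus $C\Gamma\kappa\|\theta^*\|\varepsilon$.*

The benchmark $F(\theta^*)$ is the one in (1), computed with the true densities. In Mode B the last two terms of (5) vanish. We give three examples in which $\pi$ belongs to the density model.

**Logistic regression in any dimension.** Suppose the log-odds of $\pi$ are $u\cdot\varphi(x)$ in a Hilbert space, with $\|\varphi\|\le1$ and $\|u\|\le U$. Projected online gradient descent has $r\le U\sqrt m$ (Zinkevich, 2003). Mode B gives

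$$R(\hat q)\le F(\theta^*)+\frac{C\Gamma^2\kappa^2\,(\log(2/\delta)+U^2)}{Mm}.$$

One pass of two coupled gradient methods thus attains the rate in (1), with no explicit dependence on either dimension.

**Logistic regression in dimension $k$.** Bayesian averaging with a Gaussian prior has $r\le\frac12+\frac k2\log(1+mU^2/k)$ (Kakade and Ng, 2004). For the 0-1 loss, Mode A with exact games has excess at most $C[a(L+r^2/m)+L+r]/m$. This is polylogarithmic in $U$, although the ratios can be as large as $e^U$.

**A list of $N$ models.** The uniform Bayes mixture has $r=\log N$. In Mode B, as many as $e^{\sqrt m}$ models leave the rate unchanged.

### 3.5 Unknown Generalization Distributions

For view-based generalization, $\psi$ contains the ratios $P_{\rm test}(x_{-v}|x_v)/P_{\rm train}(x_{-v}|x_v)$, which may also be unknown. Let $\psi_1,\dots,\psi_J$ be candidates, with $J\ge3$, and let $\psi_0$ be a fixed reference. Let $F_j$ be (3) with features $\psi_j$ and penalty $\frac M2\|\theta\|_2^2$.

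**Corollary 1.** *Suppose that changing the label moves $\psi_0$ by at most $\kappa$, and each $\psi_j-\psi_0$ by at most $\zeta$, in Euclidean norm. Then Definition 2, applied to stacked features, satisfies (5) with $F(\theta^*)$ replaced by $\min_j\min_\theta F_j(\theta)$ and $\kappa^2$ replaced by $2\kappa^2+15\zeta^2\log J$.*

A reference with $\zeta\le\kappa/\sqrt{\log J}$ costs only a constant factor, and the trivial reference $\psi_0=0$ costs a factor of order $\log J$. The list may also contain different choices of which views generalize.

### 3.6 Bounding the Worst Case Objective

We now return to the left side of (1). Let $\hat\pi$ be any estimate of $\pi$ from independent data. Its excess logistic loss is $\mathcal K=\mathbb E_\mu\,{\rm kl}(\pi\|\hat\pi)$, where kl is the Bernoulli relative entropy.

**Theorem 2.** *Run steps 2 and 3 of Definition 2 with exact equilibria of the game at $\hat\pi(x)$. For logloss and an arbitrary shift, with probability at least $1-\delta$,*

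$$F(\hat\theta)\le F(\theta^*)+\frac{112\,aL}{m}+\big(36\log K+6\kappa\|\theta^*\|\big)\,\mathcal K\log K+72\,a\,(\mathcal K\log K)^2 .$$

*If $\hat\pi=\pi$, the bound holds with $\mathcal K=0$ for every cost matrix as well.*

The case $\hat\pi=\pi$ is the known dimension-free form of (1). The extension to $\mathcal K>0$ places no bound on the ratio in either direction.

## 4 Lower Bounds

We consider the binary 0-1 loss with one feature, $\psi(x,y)=y\varphi(x)/2$, and $\Omega=M\theta^2/2$. The learner knows $\psi$ and a list of $N$ functions containing $\pi$, so Theorem 1 applies with $\varepsilon=(\log N)/m$.

Call a learner **two-stage** if it computes a weight function $\hat w$ without the labels, and then predicts a monotone function of $\hat w(x)\hat\theta\varphi(x)$. The function and $\hat\theta$ may depend on all the data. The prediction rules of Liu and Ziebart (2014, 2017) and of double weighting have this form.

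**Theorem 3.** *Let $\delta\le1/8$, $N\ge2$, $1\le a\le\sqrt{m/\log(1/\delta)}$ and $a\varepsilon^2\le1$. For every learner, each of the following holds on some problem.*

1. *With probability at least $\delta$,*
$$R(\hat q)-F(\theta^*)\ge c\Big[\frac{a\log(1/\delta)}m+\frac{\varepsilon}{\log(1+1/(a\varepsilon))}\Big].$$
2. *We have $\pi\ge1/3$ and, with probability at least $\delta$,*
$$R(\hat q)-F(\theta^*)\ge c\,a\Big[\frac{\log(1/\delta)}m+\varepsilon^2\Big].$$
3. *Suppose the learner is two-stage and $N\ge(600m)^6$. We have $\pi\ge1/3$ and, with probability at least $1/2$,*
$$R(\hat q)-F(\theta^*)\ge c\min\{a\varepsilon,\sqrt\varepsilon\}.$$
4. *The list has only two distinct functions and, with probability at least $1/3$,*
$$F(\hat\theta)-F(\theta^*)\ge c/\sqrt m.$$

Part 2 matches Mode B at $\Gamma=3$ up to a constant. The second term of part 1 is at least $\max\{a\varepsilon^2,\varepsilon/\log(1+2m)\}$. Part 1 therefore matches Mode A except for a logarithm in the term $\Lambda\varepsilon$, and matches it up to a constant when $a\varepsilon\ge1$ or $\log N\le a$.

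For part 3, take $a=1$, $\log N\asymp\sqrt m$ and $m$ large. Every two-stage learner then has worst case excess of order at least $m^{-1/2}$, while Theorem 1 gives $O(1/m)$.

## 5 Conclusion

The $1/m$ guarantee on the testing loss of a robust covariate shift classifier does not require exact densities. An online density model with $\sqrt m$ regret suffices when $P_{\rm train}/P_{\rm test}$ is bounded, provided the labels guide its training. Under arbitrary shifts, an additional term nearly linear in the average regret is unavoidable. We leave open the logarithmic gap in that term, matching lower bounds for logloss, and the empirical performance of the method.

## A Supplement

Write $\mathbb E_t$ for expectation given rounds $1,\dots,t-1$. Those rounds determine $\theta_t$, $b_t$ and the functions $\rho_t,q_t,p_t,z_t,G_t$. Define

$$\bar G_t=\mathbb E_{\rm train}G_t,\qquad V_t=\mathbb E_{\rm test}H(p_t)+\theta_t\cdot\bar G_t+\Omega(\theta_t),\qquad c_t=2\,\mathbb E_\mu[(\pi-\rho_t)z_t],$$

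$$D_t=\Omega(\theta^*)-\Omega(\theta_t)-\nabla\Omega(\theta_t)\cdot(\theta^*-\theta_t)\ge\tfrac M2\|\theta_t-\theta^*\|^2,\qquad F^*=F(\theta^*).$$

We use Ville's inequality: a nonnegative supermartingale that starts at one ever exceeds $e^L$ with probability at most $\delta/2$.

### A.1 Proof for Lemma 1

We have $|\xi_y|\le\kappa\|\theta\|$. In Mode A, both $\ell(q,y)$ and $H(p)$ lie in $[0,\Lambda]$. This gives the bound on $z$ in both modes.

Put $A_y=\ell(q,y)-H(p)$. A duality gap of at most $\iota$ means that

$$\rho A_y-(1-\rho)\xi_y\le\iota\quad\text{for all }y.$$

This also holds for logloss in Mode A, because $-\log q_y\le-\log p_y+1/m$ when $\rho>0$, and $\xi_y\ge0$ when $\rho=0$. Now (4) follows from the identity

$$\pi A_y-(1-\pi)\xi_y=[\rho A_y-(1-\rho)\xi_y]+(\pi-\rho)(A_y+\xi_y).$$

In Mode B, let $\rho'=\max\{\rho,1/\Gamma\}$. Then $A_y\le(1-\rho')\xi_y/\rho'$, so the left side of (4) is at most $(\pi-\rho')\xi_y/\rho'$. If $\rho'=\rho$, this is the claim. Otherwise $0\le\pi-\rho'\le\pi-\rho$, and it is at most $(\pi-\rho)\Gamma\max\{\xi_y,0\}$. ∎

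### A.2 Proof for Theorem 1

Integrating (4) against $2\mu$ and using (2) gives

$$R(q_t)+\Omega(\theta_t)\le V_t+c_t+2\iota.\tag{6}$$

We control $V_t$ and $c_t$ separately. The first step adapts the standard analysis of weighted stochastic gradient descent (compare Harvey et al., 2019). It holds however the functions $p_t$ are chosen from the past.

**Lemma 2.** *Always $\|\theta_t\|\le\kappa/M$. With probability at least $1-\delta/2$, for all $0\le t\le m$,*

$$\sum_{i\le t}\alpha_i\Big(V_i-F^*+\frac{D_i}4\Big)+\frac{(t+2)(t+3)}4D_{t+1}\le28\,amL .$$

*Proof.* Since $\eta_t\le1$ and $\|G_t\|_*\le\kappa$, induction gives $\|\nabla\Omega(\theta_t)\|_*\le\kappa$. Hence $M\|\theta_t\|^2\le\nabla\Omega(\theta_t)\cdot\theta_t\le\kappa\|\theta_t\|$.

The function $F-\Omega$ is $\kappa$-Lipschitz and $F^*\le F(0)$. Thus $\frac M2\|\theta^*\|^2\le\Omega(\theta^*)\le\kappa\|\theta^*\|$, which gives $D_1=\Omega(\theta^*)\le2a$.

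Let $g_t=G_t(X_t,Y_t)+\nabla\Omega(\theta_t)$ and $e_t=(\bar G_t-G_t(X_t,Y_t))\cdot(\theta_t-\theta^*)$. Substituting $p_t$ into (3) at $\theta^*$ gives a lower bound on $F^*$, so

$$V_t-F^*\le\bar G_t\cdot(\theta_t-\theta^*)+\Omega(\theta_t)-\Omega(\theta^*)=g_t\cdot(\theta_t-\theta^*)-D_t+e_t .$$

The update is $\nabla\Omega(\theta_{t+1})=\nabla\Omega(\theta_t)-\eta_tg_t$, with $\|g_t\|_*\le2\kappa$. The three-point identity for Bregman divergences and strong convexity give

$$g_t\cdot(\theta_t-\theta^*)\le(D_t-D_{t+1})/\eta_t+2\eta_ta .$$

Multiplying by $\alpha_t$,

$$\alpha_t(V_t-F^*)\le\frac{(t+1)(t+2)}4D_t-\frac{(t+2)(t+3)}4D_{t+1}-\frac{\alpha_t}2D_t+8a+\alpha_te_t.\tag{7}$$

Let $\beta=1/(4a(m+2))$. Hoeffding's lemma gives

$$\mathbb E_t\,e^{\beta\alpha_te_t}\le e^{\beta^2\alpha_t^2aD_t}\le e^{\beta\alpha_tD_t/4}.$$

By Ville's inequality, with probability at least $1-\delta/2$, we have $\sum_{i\le t}\alpha_ie_i\le\frac14\sum_{i\le t}\alpha_iD_i+4a(m+2)L$ for all $t$. Summing (7) then bounds the left side of the lemma by $3a+8am+4a(m+2)L\le28amL$. ∎

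The second step is where the tilt acts. Likelihood ratio arguments of this type are classical in density estimation (see Zhang, 2006). Here the tilt makes the drift of the ratio measure $c_t$. Let

$$\bar b=a+8(m+2)(\Lambda+\Gamma a),$$

which bounds every $b_t$ because $\kappa\|\theta_t\|\le a$.

**Lemma 3.** *With probability at least $1-\delta/2$, for all $0\le t\le m$,*

$$\sum_{i\le t}\alpha_ic_i\le2m\varepsilon\,b_m+\bar bL .$$

*Proof.* Let $W_t=\rho_t(d|x)/\pi_0(d|x)$ if the pair $(x,d)$ is given to the forecaster in round $t$, and $W_t=1$ if no pair is given. Almost surely the given pair has $\pi(d|x)>0$, so Definition 1 makes $W_t$ finite and positive.

Let $1+h(x)$ be the maximum appearing in Definition 1, so that $h\ge0$ and $\mathbb E_\mu h\le\gamma$. By step 4 and (2),

$$\begin{aligned}
\mathbb E_tW_t-1&=\mathbb E_{\rm train}\Big[\lambda_t\Big(\frac{1-\rho_t}{1-\pi_0}-1\Big)\Big]+\frac14\,\mathbb E_{\rm test}\Big[\frac{\rho_t}{\pi_0}-1\Big]\\
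&\le2\,\mathbb E_\mu\Big[\lambda_t\big((1-\rho_t)(1+h)-(1-\pi)\big)+\tfrac14\big(\rho_t(1+h)-\pi\big)\Big]\\
&\le2\,\mathbb E_\mu\big[(\lambda_t-\tfrac14)(\pi-\rho_t)\big]+\gamma\\
&=\gamma-\alpha_tc_t/b_t.
\end{aligned}$$

The third line uses $\lambda_t(1-\rho_t)+\rho_t/4\le1/2$. Since $b_t/\bar b\le1$, Jensen's inequality gives

$$\mathbb E_tW_t^{\,b_t/\bar b}\le\exp\big((\gamma b_t-\alpha_tc_t)/\bar b\big).$$

By Ville's inequality, with probability at least $1-\delta/2$, for all $t$,

$$\sum_{i\le t}\alpha_ic_i\le\sum_{i\le t}b_i\log(1/W_i)+\gamma mb_m+\bar bL .$$

Between restarts, $b_i$ is constant, and the sum of $\log(1/W_i)$ since the last restart is at most $r$. The distinct values of $b_i$ sum to at most $2b_m$. The first sum on the right is therefore at most $2rb_m$. ∎

**Combining the lemmas.** The remaining difficulty is that $b_m$ depends on the largest weighted iterate. The doubled weights before $\tau$ are designed to cancel this dependence.

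Put $d=\alpha_\tau\|\theta_\tau-\theta^*\|$. Step 1 and the choice of $\tau$ give

$$b_m\le a+24m(\Lambda+\Gamma\kappa\|\theta^*\|)+8\Gamma\kappa d,\qquad \frac{(\tau+1)(\tau+2)}4D_\tau\ge\frac{Md^2}{12}.$$

Apply Lemmas 2 and 3 at $t=\tau-1$ and at $t=m$, add the results, and use (6). The normalizer of the weights $\omega_t$ is some $Z\ge m^2/2$, and

$$Z\sum_t\omega_t\Big[R(q_t)+\Omega(\theta_t)+\frac{D_t}4-F^*-2\iota\Big]\le56amL+2\bar bL+4m\varepsilon b_m-\frac{Md^2}{12}.$$

We have $32m\varepsilon\Gamma\kappa d-Md^2/12\le3072\,\Gamma^2am^2\varepsilon^2$ and $4am\varepsilon\le2a+2am^2\varepsilon^2$. Therefore

$$\sum_t\omega_t\Big[R(q_t)+\Omega(\theta_t)+\frac{D_t}4\Big]\le F^*+2\iota+C\Big[\frac{(\Gamma a+\Lambda)L}m+\Gamma^2a\varepsilon^2+\Lambda\varepsilon+\Gamma\kappa\|\theta^*\|\varepsilon\Big].$$

This proves the penalized bound. To obtain (5), note that

$$\Omega(\theta_t)+\frac{D_t}4\ge\frac M2\|\theta_t\|^2+\frac M8\|\theta_t-\theta^*\|^2\ge\frac M{10}\|\theta^*\|^2,$$

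while $C\Gamma\kappa\|\theta^*\|\varepsilon\le\frac M{10}\|\theta^*\|^2+\frac52C^2\Gamma^2a\varepsilon^2$. Finally, $R(\hat q)\le\sum_t\omega_tR(q_t)$ by convexity. ∎

### A.3 Proof for Corollary 1

We use a group norm penalty, as in Kakade et al. (2012). Take the features $(\psi_0,\psi_1-\psi_0,\dots,\psi_J-\psi_0)$ and parameters $(\theta,\vartheta_1,\dots,\vartheta_J)$. Let $\nu=1+1/\log J$ and

$$\|\vartheta\|_\nu=\Big(\sum_j\|\vartheta_j\|_2^\nu\Big)^{1/\nu},\qquad \Omega=\frac M4\big(\|\theta\|_2^2+\|\vartheta\|_\nu^2\big).$$

For $1<\nu\le2$, half the squared norm of $L_\nu$ is $(\nu-1)$-strongly convex (Ball et al., 1994). The same holds for $\|\cdot\|_\nu$, which embeds isometrically in $L_\nu$ through Gaussian variables. So $\Omega$ is differentiable and $M$-strongly convex in the norm whose square is $\frac12\|\theta\|_2^2+\frac{\nu-1}2\|\vartheta\|_\nu^2$.

The exponent dual to $\nu$ is $1+\log J$, and $J^{1/(1+\log J)}\le e$. A change of label therefore has squared dual norm at most $2\kappa^2+2e^2\zeta^2\log J$.

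Setting $\vartheta_j=\theta$ and the other blocks to zero makes the stacked objective equal to $F_j(\theta)$. Its minimum is thus at most $\min_j\min_\theta F_j(\theta)$, and Theorem 1 applies. ∎

### A.4 Proof for Theorem 2

Lemma 2 at $t=\tau-1$ and $t=m$ gives

$$\sum_t\omega_t(V_t+D_t/4)\le F^*+112\,aL/m.\tag{8}$$

For fixed $x$ and $t$, put $s_y=\theta_t\cdot\psi(x,y)$ and $f(u)=\max_p[uH(p)+(1-u)\,p\cdot s]$. By (2) and (3),

$$F(\theta_t)-V_t=2\,\mathbb E_\mu\big[f(\pi)-\pi H(p_t)-(1-\pi)\,p_t\cdot s\big].\tag{9}$$

The integrand vanishes wherever $\hat\pi=\pi$. Together with (8) and the convexity of $F$, this proves the statement for exact densities.

For logloss we may assume $\mathcal K<\infty$, so that almost surely either $\hat\pi=\pi$ or $0<\hat\pi<1$. In the latter case, $u\mapsto uH(p_t)+(1-u)\,p_t\cdot s$ is the tangent to $f$ at $\hat\pi$. Moreover,

$$f(u)=u\log\sum_ye^{(1-u)s_y/u},\qquad f''(u)=\frac{{\rm Var}_p(s)}{u^3}\quad\text{with } p_y\propto e^{(1-u)s_y/u}.$$

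Let $B=\kappa\|\theta_t\|$, so that ${\rm Var}_p(s)\le B^2/4$. For $y\sim p$ we have $\Pr(-\log p_y>\log K+v)\le e^{-v}$. Hence

$${\rm Var}_p(\log p)\le\log^2K+2\log K+2\le9\log^2K .$$

Since ${\rm Var}_p(s)=\big(\frac u{1-u}\big)^2{\rm Var}_p(\log p)$,

$$u(1-u)f''(u)\le\min\Big\{\frac{(1-u)B^2}{4u^2},\frac{9\log^2K}{1-u}\Big\}\le18\log^2K+3B\log K .$$

The last step uses the second entry when $u\le1/2$, and the geometric mean of the two entries otherwise.

The integrand in (9) equals $\int_{\hat\pi}^{\pi}(\pi-u)f''(u)\,du$, and $\int_{\hat\pi}^\pi\frac{\pi-u}{u(1-u)}du={\rm kl}(\pi\|\hat\pi)$. Thus

$$F(\theta_t)-V_t\le(36\log K+6\kappa\|\theta_t\|)\,\mathcal K\log K .$$

Now use $\|\theta_t\|\le\|\theta^*\|+\|\theta_t-\theta^*\|$ and

$$6\kappa\|\theta_t-\theta^*\|\,\mathcal K\log K\le D_t/4+72a(\mathcal K\log K)^2.$$

Averaging with the weights $\omega_t$ and applying (8) finishes the proof. ∎

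### A.5 Proof for Theorem 3

All input spaces below are finite, the labels are $\pm1$, and $\varphi=\kappa\mathbf 1_S$ for a known set $S$. Write $t=\kappa\theta$ and $h(x)=q_{+1}(x)-q_{-1}(x)$. Maximizing (3) pointwise gives

$$F=\frac12+\frac12\sum_{x\in S}\big(|t|P_{\rm train}(x)-P_{\rm test}(x)\big)_+-\frac t2\,\mathbb E_{\rm train}[Y\mathbf 1_S]+\frac{t^2}{2a},\qquad R=\frac12-\frac12\mathbb E_{\rm test}[hY].\tag{10}$$

We use the following form of Fano's inequality.

**List bound.** Let $N\ge2^{12}$, and suppose the data laws satisfy ${\rm KL}(\mathbb P_j\|\mathbb P_0)\le\frac1{15}\log N$ for $j=1,\dots,N$. If a data-dependent list has at most $\sqrt N$ indices, then for some $j$ it omits $j$ with $\mathbb P_j$-probability at least $1/2$.

To see this, draw $j$ uniformly and let $p$ be the probability of inclusion. Data processing gives $p\log\sqrt N-\log2\le\frac1{15}\log N$, so $p<1/2$.

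For parts 1 and 2, it suffices to prove each of the two terms on a separate problem.

**The confidence term.** Let $S$ be the only input, so $\pi=1/2$. Let $\mathbb EY=\pm\eta$, where $\eta^2=\log(1/(4\delta))/(4m)$. Then $\eta\le a\eta\le1/2$, and $t=\pm a\eta/2$ shows that $F^*\le\frac12-a\eta^2/8$.

The two sample laws have divergence at most $4m\eta^2$. By the Bretagnolle–Huber inequality (Tsybakov, 2009), the two error probabilities of any test sum to at least $\frac12e^{-4m\eta^2}=2\delta$. So under one law, $h\,\mathbb EY\le0$ with probability at least $\delta$. On that event the excess is at least $a\eta^2/8\ge a\log(1/\delta)/(96m)$.

**A hidden set construction.** Fix an integer $k\ge2$. Put $u=k\varepsilon/32$ and $g=au^2/8$, and let $au^2\le w\le1/2$. Let $S=\{1,\dots,k\}^N$ and $T_j=\{x\in S:x_j=1\}$. Problem $j$ is defined as follows.

- The label is $-1$ on $T_j$ and $+1$ on $S\setminus T_j$.
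- Training puts mass $u$ uniformly on $S\setminus T_j$.
- Testing puts mass $w/2$ uniformly on each of $T_j$ and $S\setminus T_j$.
- All remaining mass lies on one input outside $S$, whose label is a fair coin.

Taking $t=au/2$ in (10) gives $F^*\le\frac12-g$. Let $\Delta_j$ be the mean of $h$ on $S\setminus T_j$ minus its mean on $T_j$. Then $R=\frac12-w\Delta_j/4$, so an excess below $g/2$ requires $\Delta_j>2g/w$.

The sets $T_j$ are independent under the uniform law on $S$. Bessel's inequality gives $\frac1k(1-\frac1k)\sum_j\Delta_j^2\le1$. Hence any one predictor has excess below $g/2$ on at most $kw^2/(2g^2)$ problems.

For the reference law, spread the masses $u$ and $w$ uniformly on $S$, with label $+1$. Then

$${\rm KL}(\mathbb P_j\|\mathbb P_0)=mu\log\frac k{k-1}+\frac{mw}2\log\frac{k^2}{4(k-1)}\le\frac{\log N}{16}+\frac{mw}2\log\frac k2.\tag{11}$$

**Part 1.** If $N<4096m$, then $a\le\sqrt m$ gives

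$$\frac{\varepsilon}{\log(1+1/(a\varepsilon))}\le\frac{\log(4096m)}{m\log(1+\sqrt m/\log(4096m))}\le\frac Cm,$$

and the confidence term suffices.

Otherwise, put $v=a\varepsilon\ge1/m$. Let $k\ge2$ be the largest integer with $vk^2\log(k/2)\le1$, and take $w=au^2=\varepsilon vk^2/1024$. Either $k=2$ or $vk^2<3$. In both cases $w\le1/2$ and $k\le2\sqrt m$.

The right side of (11) is at most $(\frac1{16}+\frac1{2048})\log N$, and the list has at most $32k\le\sqrt N$ indices. So on some problem the excess is at least $g/2=\varepsilon vk^2/16384$, with probability at least $1/2$.

It remains to show that $vk^2\ge c/\log(1+1/v)$. For $v\ge1$, use $\log(1+1/v)\ge1/(2v)$. For $v<1$, we have $(k+1)/2\le k\le2/\sqrt v\le1+1/v$, and the maximality of $k$ gives

$$1<v(k+1)^2\log\frac{k+1}2\le\frac94\,vk^2\log(1+1/v).$$

**Part 2.** Take $k=2$ and $w=1/2$. Then $\pi\ge1/3$ and $g=a\varepsilon^2/2048$, and (11) is at most $(\log N)/16$. The confidence term suffices if $\varepsilon^2\le1/m$, or if $m$ is below an absolute constant. Otherwise $N\ge e^{\sqrt m}$, and the list has at most $1/(4g^2)\le(1024m)^2\le\sqrt N$ indices. The list bound gives excess at least $g/2$.

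**Part 3.** Let the input space be $S=\{\pm1\}^N$, with $P_{\rm test}$ uniform. In problem $j$, let $Y=x_j$ and $P_{\rm train}(x)=(1+\eta x_j)P_{\rm test}(x)$, where $\eta=\sqrt\varepsilon/4$. Then $\pi\ge1/3$. Taking $t=\min\{a\eta,1\}/2$ gives $F^*\le\frac12-g$, where now

$$g=\min\{a\eta^2,\eta\}/8\ge1/(128m).$$

An excess below $g/2$ requires $\mathbb E_{\rm test}[hx_j]>g$.

Order $S$ by $\hat w$, breaking ties in a fixed way. A two-stage predictor is monotone in this order. It is therefore a constant plus a combination of indicators of initial segments, with total absolute weight at most 2. So success on problem $j$ requires a segment $I$ with $|\mathbb E_{\rm test}[\mathbf 1_Ix_j]|>g/2$.

Choose at most $5/g$ segments so that every segment is within measure $g/4$ of a chosen one. By Bessel's inequality, each chosen segment has $|\mathbb E_{\rm test}[\mathbf 1_Ix_j]|>g/4$ for at most $16/g^2$ indices. Success thus requires $j$ to lie in a list of at most $80/g^3\le(600m)^3\le\sqrt N$ indices.

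This list does not depend on the labels. The law of the inputs has divergence at most $m\eta^2=(\log N)/16$ from the uniform law, so the list bound applies.

**Part 4.** Let $S$ be a single input that carries all the training mass and has $\mathbb EY=1/2$. Give it testing mass $w_\pm=\frac1{16}\pm\frac1{32\sqrt m}$, with the rest on a second input. By (10),

$$F=\frac12+\frac12(|t|-w_\pm)_+-\frac t4+\frac{t^2}{2a}.$$

At $t=w_\pm$, the left derivative is at most $-1/8$ and the right derivative is at least $1/4$. Hence $F-F^*\ge|t-w_\pm|/8$.

The two sample laws have divergence at most $m(w_+-w_-)^2/(w_-(1-w_-))\le4/31$. By Pinsker's inequality, their total variation distance is below $1/3$. Under one of them, therefore, $|\kappa\hat\theta-w_\pm|\ge1/(32\sqrt m)$ with probability at least $1/3$. On that event $F(\hat\theta)-F^*\ge1/(256\sqrt m)$. ∎
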